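# The Boundary Singularity of the σ₂ Problem on Polytopes and Mean Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how the viscosity solution of $\sigma_2(\mathbf D^2\psi)=f$, with $f$ positive and Lipschitz, behaves at a boundary that is not strictly mean convex. On a convex polytope with zero boundary values, the solution at height $t$ above an interior point $y$ of a facet is $\lambda^{-1/2}t\log(t/\varphi(y))+o(t)$. Here $(\lambda,\varphi)$ is a first Dirichlet eigenpair of the facet with weight $f$. This covers the unit cube problem of Sorensen and Glowinski.

On a smooth bounded domain of nonnegative mean curvature, again with zero boundary values, the supremum of the Hölder exponents of $\psi$ is the root $\beta\in(\frac12,1]$ of $\beta(\beta-\frac12)/(1-\beta)^2=\mu$. Here $\mu\in(0,\infty]$ is the stability constant of the minimal part of the boundary. In dimension three and higher the lower limit $\frac12$ is sharp.

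For both classes of domains we also characterize the continuous boundary data that are attained. The criterion is subharmonicity on the facets, or on the minimal part of the boundary.

## 1 Introduction

### 1.1 Generalities

We study the following fully nonlinear boundary value problem:

Find $\psi\in C(\bar\Omega)$ such that
$$\sigma_2(\mathbf D^2\psi)=f,\quad \Delta\psi>0\ \text{ in }\Omega,\qquad \psi=g\ \text{ on }\partial\Omega. \tag{1.1}$$
Throughout, (i) $\Omega$ is a bounded domain of $\mathbb R^n$, $n\ge2$, (ii) $\sigma_2(X)=\frac12[(\operatorname{trace}X)^2-|X|^2]$, with $|X|$ the Frobenius norm, (iii) $f$ is positive and Lipschitz on $\bar\Omega$, and $g$ is continuous. A solution means a viscosity solution of the equivalent equation
$$\Delta\psi=\sqrt{|\mathbf D^2\psi|^2+2f}. \tag{1.2}$$

Sorensen and Glowinski [1] motivate their least-squares treatment of (1.1) by the example $\Omega=(0,1)^3$, $f=1$, $g=0$, which has no solution smooth up to the boundary. The planar version is a standard test for such methods [2, 3]. They also cite preservation of the boundary condition as a reason to prefer least squares to viscosity solutions.

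Two questions underlie that discussion. What is the singularity that replaces smoothness? When does the viscosity solution keep its boundary values? We answer both for convex polytopes, at their facets, and for smooth domains of nonnegative mean curvature.

### 1.2 On earlier work

Caffarelli, Nirenberg and Spruck [4] solved (1.1) for smooth data when the mean curvature $H$ of $\partial\Omega$ is strictly positive. The recent global estimates of Lyu [5, 6] keep this assumption. Gehring [7] treats Hessian equations on domains with a negative admissible exhaustion function, which for $\sigma_2$ and a smooth boundary amounts to $H\ge0$. Hu and Jiao [8] obtain boundary estimates from admissible powers of the distance function. Accordingly, existence for $g=0$ with some Hölder exponent is not claimed here as new.

Flat boundaries have been studied mostly for the Monge-Ampère equation, which is (1.1) when $n=2$. Le [9] proved a global log-Lipschitz bound in the plane, and Nie [10] studies finiteness of slopes at flat boundary pieces. For constant $f$, the solutions on a triangle and a square are explicit surface tensions of tiling models [11]. We know of no earlier determination of the singularity of (1.1) at a facet when $n\ge3$, or of the optimal exponent on a general mean convex domain.

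Several tools are borrowed. The limiting operator in Section 2 is Donaldson's [12], and its linearization by a partial Legendre transform appears in [12, 13]. The measure estimate in that section is Savin's [14]. Sections 3 and 4 are guided by analogies with complex analysis: the Diederich–Fornæss exponent [15, 16] and Sibony's B-regular domains [17].

### 1.3 Statement of the results

Let $F$ be a relatively open facet of a convex polytope $\Omega$. Choose orthonormal coordinates $x=(y,t)$ with $F\subset\{t=0\}$ and $\Omega\subset\{t>0\}$. Let $(\lambda,\varphi)$ solve
$$-\Delta\varphi=\lambda f(y,0)\varphi,\quad\varphi>0\ \text{ in }F,\qquad \varphi=0\ \text{ on }\partial F .$$

**Theorem 1.1** *Let $\Omega$ be a bounded convex polytope and $g=0$. Then (1.1) has a unique solution, and there is a constant $a>0$ such that*
$$\psi(y,t)=\frac{t}{\sqrt\lambda}\,\log\frac{t}{a\,\varphi(y)}+o(t)\qquad(t\to0), \tag{1.3}$$
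*uniformly for $y$ in compact subsets of $F$.*

For the example of [1] this reads
$$\psi(x)=\frac{x_3}{\sqrt2\,\pi}\,\log\frac{x_3}{a\sin\pi x_1\,\sin\pi x_2}+o(x_3).$$
The leading coefficient in (1.3) is the same at every point of the facet, even when $f$ varies, and it depends on the whole facet.

Next let $\Sigma=\partial\Omega$ be $C^\infty$. Let $\nu$ be its inner normal, $A$ its second fundamental form (positive for a ball), and $H=\operatorname{trace}A\ge0$. Put
$$Z=\{H=0\},\qquad \mathcal X=\{\phi\in\mathcal H^1(\Sigma):\ \phi=0\text{ a.e. on }\Sigma\setminus Z\},$$
$$\mu=\inf\Big\{\int_\Sigma|\nabla\phi|^2:\ \phi\in\mathcal X,\ \int_\Sigma|A|^2\phi^2=1\Big\},$$
with $\inf\emptyset=\infty$. We shall see that $\mu>0$. Define $\beta_*\in(\frac12,1]$ by
$$\frac{\beta_*(\beta_*-\frac12)}{(1-\beta_*)^2}=\mu,\qquad \beta_*=1\text{ if }\mu=\infty. \tag{1.4}$$

**Theorem 1.2** *Let $\Omega$ be smooth and bounded with $H\ge0$, and let $g=0$. Then (1.1) has a unique solution, and:*

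1. *$\psi\in C^\beta(\bar\Omega)$ for every $\beta<\beta_*$.*
2. *If $\beta_*<\beta<1$, then $\int_\Sigma|\psi(y+t\nu(y))|\,dy\ge ct^\beta$ for small $t$, with $c>0$. In particular $\psi\notin C^\beta(\bar\Omega)$ and $\psi\notin W^{2,1}(\Omega)$.*
3. *For each $n\ge3$ there are such domains with $\beta_*$ arbitrarily close to $\frac12$.*

The condition $\mu\ge1$ is the stability inequality of minimal surface theory on $Z$. Thus $\beta_*\ge\frac23$ exactly when the minimal part of the boundary is stable. We do not decide the endpoint $\beta=\beta_*$, nor do we compute the constant $a$ in (1.3).

**Theorem 1.3** *Let $g\in C(\partial\Omega)$.*

1. *On a bounded convex polytope, (1.1) is solvable if and only if $g$ is subharmonic in each open facet.*
2. *On a smooth bounded domain with $H\ge0$, (1.1) is solvable if and only if $g$ is a uniform limit of functions $G\in C^\infty(\Sigma)$ with $\Delta_\Sigma G\ge0$ on $Z$.*
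3. *On such a smooth domain, (1.1) is solvable for every continuous $g$ if and only if $\mathcal X=\{0\}$.*

### 1.4 Standard facts

Equation (1.2) is degenerate elliptic, and adding $\epsilon|x|^2$ to a subsolution makes it strict. The comparison principle and Perron's method therefore apply [18]. On our domains the harmonic extension of $g$ is a supersolution. Hence (1.1) is solvable if, for each $x_0\in\partial\Omega$ and $\epsilon>0$, some continuous subsolution is at most $g$ on $\partial\Omega$ and at least $g-\epsilon$ at $x_0$.

Let $\Gamma=\{X:\operatorname{trace}X>|X|\}$, an open convex cone. A subsolution of (1.2) with $f=0$ is called *2-convex*. Adding a smooth 2-convex function to a subsolution gives a subsolution. Mollifications of 2-convex functions have Hessians in $\bar\Gamma$ [19]. Consequently a solution satisfies
$$\Delta\psi-\mathbf D^2\psi(e,e)\ge0 \tag{1.5}$$
in distributions, for every smooth unit vector field $e$. We also use the identity
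$$\sigma_2(X+c\,\zeta\otimes\zeta)=\sigma_2(X)+c\,\big(|\zeta|^2\operatorname{trace}X-X(\zeta,\zeta)\big). \tag{1.6}$$

## 2 Formulation and Analysis of the Problem near a Facet

This section proves Theorem 1.1. Replacing $(\psi,f)$ by $(\sqrt\lambda\psi,\lambda f)$, we assume $\lambda=1$. Extend $f$ to a positive Lipschitz function, put $f_0(y)=f(y,0)$, and extend $\varphi$ by zero. Since $F$ is convex, $\varphi$ is Lipschitz. Since $\Omega$ is a polytope, for small $t>0$ we have
$$\operatorname{dist}(y,F)\le Ct\ \text{ if }(y,t)\in\bar\Omega,\qquad \varphi(y)\le Ct\ \text{ if }(y,t)\in\partial\Omega. \tag{2.1}$$

Write
$$\sigma_2(\mathbf D^2v)=\mathcal D(v)+\sigma_2(\mathbf D_y^2v),\qquad \mathcal D(v)=v_{tt}\Delta_yv-|\nabla_yv_t|^2 .$$
If $v=t(\log t-\omega)$ and $s=\log t$, differentiation gives $tv_{tt}=1-\omega_s-\omega_{ss}$ and
$$\mathcal D(v)=(1-\omega_s-\omega_{ss})(-\Delta_y\omega)-|\nabla_y(\omega+\omega_s)|^2,\qquad \sigma_2(\mathbf D_y^2v)=t^2\sigma_2(\mathbf D_y^2\omega). \tag{2.2}$$

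First take $\omega=\log(R^2-|y|^2)$ with $R$ large. Then $v$ is convex, nonpositive on $\bar\Omega$ and zero on $\bar F$, and $\sigma_2(\mathbf D^2v)\ge2(n-1)/R^2$. A multiple of $v$ is a subsolution. Using one such function for each facet proves existence, together with
$$0\le-\psi\le Ct|\log t|\qquad(t\le\tfrac12). \tag{2.3}$$

We now change the unknown to
$$w=t\,e^{-\psi/t}\ge t,\qquad\text{so that}\qquad \psi=t\log(t/w),$$
and set $w=t$ outside $\Omega$. We must show that $w(\cdot,t)\to a\varphi$.

### 2.1 Barriers valid up to the edges

The main difficulty is at $\partial F$, where $\log\varphi$ is singular. Fix $L$ larger than the Lipschitz constant of $\varphi$, and put
$$\varphi_+=\varphi-L\operatorname{dist}(\cdot,F),\qquad\varphi_-=\varphi .$$
Then $\pm(-\Delta\varphi_\pm-f_0\varphi)\ge0$ on $\mathbb R^{n-1}$ in the viscosity sense, and hence in distributions. Indeed, a test function touching $\varphi_-$ from above outside $F$ has a local minimum there. The function $\varphi_+$ is locally concave outside $\bar F$, and the choice of $L$ prevents any smooth function from touching it from below on $\partial F$.

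For small $\tau$, let $\Phi$ be the mollification of $\varphi_\pm$ at scale $\ell=\tau^{1/2}$. At points of $\bar\Omega$ with $t\le\tau$,
$$|\Phi-\varphi|\le C\ell,\quad|\nabla\Phi|\le C,\quad|\mathbf D^2\Phi|\le C/\ell,\quad\pm(-\Delta\Phi-f_0\Phi)\ge-C\ell. \tag{2.4}$$

Let $\alpha=1/10$. Given a function $h(y)$ and numbers $a,\eta,K>0$, define
$$\gamma(t)=\pm\eta(t/\tau)^\alpha,\qquad V=\Phi+\gamma h,\qquad v_\pm=t\log\frac{t}{a\,e^{K(\gamma(\tau)-\gamma(t))}\,V}. \tag{2.5}$$

**Lemma 2.1** *There are a smooth function $h\ge2$ and constants $K,\eta_0,\tau_0>0$ with the following property. Let $\tau\le\tau_0$, $\tau^\alpha\le\eta\le\eta_0$ and $Q=\Omega\cap\{\tau^2<t<\tau\}$. Then*
$$\pm\big(\sigma_2(\mathbf D^2v_\pm)-f\big)>0\quad\text{in }Q\cap\{V>0\}.$$
*For the upper sign, $V\ge\gamma$ on $\bar Q$ and $\Delta v_+>0$ in $Q$.*

**Proof:** On $\bar Q$ we have $|\gamma|\ge\tau^{1/5}$, so $\ell/|\gamma|\to0$ as $\tau\to0$. Put
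$$\theta=\gamma h/V,\quad\xi=\nabla_yV/V,\quad b=\nabla h/h,\quad\alpha'=\frac\alpha{1-\alpha},\quad K'=(\alpha+\alpha^2)K.$$
For the upper sign, $V\ge\gamma h/2$ and $0<\theta\le2$. For the lower sign, $\theta<0$.

In (2.2), with $\omega$ the logarithm of the denominator in (2.5),
$$E:=1-\omega_s-\omega_{ss}=1-(\alpha+\alpha^2)\theta+\alpha^2\theta^2+K'\gamma,$$
$$-\Delta_y\omega=-\frac{\Delta_yV}{V}+|\xi|^2,\qquad\nabla_y(\omega+\omega_s)=(1-\alpha\theta)\xi+\alpha\theta b.$$
If $K'\eta_0\le\frac12$, then $E\ge\frac12+\alpha^2\theta^2$ for both signs. Completing the square gives the identity
$$\mathcal D(v_\pm)=E\Big(-\frac{\Delta_yV}V-\alpha'\theta|b|^2\Big)+\alpha(1-\alpha)\theta\Big|\xi-\frac{1-\alpha\theta}{1-\alpha}\,b\Big|^2+K'\gamma|\xi|^2+K'\gamma\alpha'\theta|b|^2 .$$
The second and third terms have the sign $\pm$. The last is $O(K\eta|\theta|)$.

Define
$$S=-\Delta h/h-\alpha'|b|^2-f_0-1 .$$
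By (2.4), and since $C\ell/V\le|\theta|$ for small $\tau$,
$$\pm\Big(-\frac{\Delta_yV}V-\alpha'\theta|b|^2\Big)\ge\pm(f_0+\theta S).$$
It follows that
$$\pm(\mathcal D(v_\pm)-f_0)\ge|\theta|\,(B-CK\eta),\qquad B=ES+f_0\Big(-\alpha-\alpha^2+\alpha^2\theta+\frac{K'V}h\Big). \tag{2.6}$$

We now arrange that $B\ge1+\theta^2$. Writing $h=k^{1-\alpha}$ gives $S=-(1-\alpha)\Delta k/k-f_0-1$. Near $\partial F$, let $k$ be the first Dirichlet eigenfunction of a thin neighborhood of $\partial F$ (of each component, if $n=2$). Extend it smoothly and positively from a smaller neighborhood $\mathcal N$, and scale it so that $h\ge2$. The eigenvalue can be made as large as we wish. The lower bound for $E$ then gives $B\ge1+\theta^2$ for $y\in\mathcal N$, whatever $K$ is.

By (2.1), the remaining $y$ lie in the compact set $F\setminus\mathcal N$. There, for small $\eta_0$ and $\tau_0$, we have $V\ge\frac12\min_{F\setminus\mathcal N}\varphi$, $|\theta|\le1$ and $E\le2$. So $B\ge2\ge1+\theta^2$ once $K$ is large. With $K$ fixed, decrease $\eta_0$ until (2.6) yields
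$$\pm(\mathcal D(v_\pm)-f_0)\ge|\theta|^3 .$$

Finally, $\mathbf D^2_y\omega=\mathbf D_y^2V/V-\xi\otimes\xi$ and $V\le C$. By (1.6) and (2.4),
$$t^2|\sigma_2(\mathbf D_y^2\omega)|+|f-f_0|\le C\tau V^{-3}\le C\tau|\gamma|^{-3}|\theta|^3\le C\tau^{2/5}|\theta|^3 .$$
This proves the differential inequality. For the upper sign, $E>0$ and $\mathcal D(v_+)>0$ force $(v_+)_{tt}>0$ and $\Delta_yv_+>0$. ■

These barriers carry a one-sided bound from a single small height down to the facet. In the next lemma, $y$ ranges over the section of $\bar\Omega$ at the height in question.

**Lemma 2.2** *After decreasing $\tau_0$, let $\tau\le\tau_0$, $\tau^\alpha\le\eta\le\eta_0$ and $a^{\pm1}\ge\tau^{1/2}$. If $\pm(w(y,\tau)/a-\varphi(y))\le\eta$ for all $y$, then*
$$\limsup_{t\to0}\ \sup_y\ \pm\big(w(y,t)-ae^{\pm C\eta}\varphi(y)\big)\le0,$$
*where $C$ is independent of $\tau$, $\eta$ and $a$.*

**Proof:** We claim that $\pm(v_\pm-\psi)\le\delta:=C\tau^2|\log\tau|$ in $Q$, where $v_-=+\infty$ on $\{V\le0\}$. By Lemma 2.1 it is enough to check this on $\partial Q$. On $\{t=\tau\}$ it follows from the hypothesis, (2.4) and $h\ge2$.

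For the upper sign, $aV\ge\tau^{1/2}\tau^{1/5}\ge t$, so $v_+\le0$ on $\bar Q$. This handles $\partial\Omega$, and together with (2.3) it handles $\{t=\tau^2\}$.

For the lower sign, (2.1) gives $V<0$ on $\partial\Omega\cap\bar Q$. On $\{t=\tau^2\}$ we have $\psi\le0$, and $v_-\ge-\delta$ because $a\le\tau^{-1/2}$. The claim follows.

For $\tau^{3/2}\le t\le\tau$ we have $\delta/t\le\eta$. Thus, with $a'=ae^{\pm C\eta}$,
$$\pm\big(w(y,t)/a'-\varphi(y)\big)\le C\eta(t/\tau)^\alpha .$$
If $\tau_0$ is small, the hypotheses therefore hold again with $(\tau^{3/2},\eta/2,a')$ in place of $(\tau,\eta,a)$. Iterate, and sum the geometric series in the exponent. ■

Fix one admissible pair $(\tau,\eta)$. The hypothesis holds with the upper sign if $a$ is large, and with the lower sign if $a$ is small, since $w\ge t$. Hence there is a least number $\bar a<\infty$ with
$$\limsup_{t\to0}\ \sup_y\,(w-\bar a\varphi)\le0,$$
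and there is $\underline a\in(0,\bar a]$ with $w\ge\underline a\varphi-o(1)$. Lemma 2.2 also gives the following criterion.

**(C)** *Let $a_1>0$. If for every $\eta>0$ there are arbitrarily small $\tau$ with $w(\cdot,\tau)\le a_1(\varphi+\eta)$, then $\bar a\le a_1$.*

### 2.2 Identification of the limit

Take any sequence $\tau_j\to0$ and put
$$\psi_j(y,t)=\frac{\psi(y,\tau_jt)}{\tau_j}-t\log\tau_j=t\log\frac t{w(y,\tau_jt)},\qquad v_\infty=t\log\frac t{\bar a\varphi(y)} .$$
The $\psi_j$ are locally uniformly bounded in $F\times(0,\infty)$ for large $j$, and $\mathcal D(v_\infty)=f_0$ by (2.2). If a $C^2$ function $v$ touches $\psi_j$ from below at a point where $v_{tt}>0$ and $\Delta_yv>0$, then at that point
$$\mathcal D(v)+\tau_j^2\sigma_2(\mathbf D_y^2v)\le f(y,\tau_jt). \tag{2.7}$$

**Lemma 2.3** *The lower limit $u(x)=\liminf_{j\to\infty,\,x'\to x}\psi_j(x')$ equals $v_\infty$.*

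**Proof:** We have $u=t\log(t/W)$, where $W$ is the corresponding upper limit of $w(y,\tau_jt)$, and $\underline a\varphi\le W\le\bar a\varphi$. Passing to the limit in (2.7) shows that $\mathcal D(v)\le f_0$ wherever $v$ touches $u$ from below with $v_{tt}>0$.

Define the partial Legendre transform
$$U(y,p)=\max_{t>0}\,[(p+1)t-u(y,t)],\qquad(y,p)\in F\times\mathbb R .$$
For $c>0$, the function $(p+1)t-t\log(t/c)$ has maximum $ce^p$, attained only at $t=ce^p$. Hence $\underline a\varphi e^p\le U\le\bar a\varphi e^p$. The maximizers stay locally in a compact subset of $(0,\infty)$, so $U$ is upper semicontinuous.

*Claim: $\Delta_yU+f_0U_{pp}\ge0$ in the viscosity sense.* Let a smooth $\Theta$ touch $U$ from above at $(y_0,p_0)$, and let $t_0$ be a maximizer there. Then $\Theta_p=t_0$ and $\Theta_{pp}\ge0$ at that point. Adding an arbitrarily small multiple of $(p-p_0)^2$, we may assume $\Theta_{pp}>0$.

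Solve $\Theta_p(y,p)=t$ locally for $p=p(y,t)$, and set $v=(p+1)t-\Theta(y,p)$. Then $v$ touches $u$ from below at $(y_0,t_0)$, and
$$v_{tt}=\frac1{\Theta_{pp}},\qquad\nabla_yv_t=-\frac{\nabla_y\Theta_p}{\Theta_{pp}},\qquad\Delta_yv=-\Delta_y\Theta+\frac{|\nabla_y\Theta_p|^2}{\Theta_{pp}} .$$
So $-\Delta_y\Theta/\Theta_{pp}=\mathcal D(v)\le f_0$, which proves the claim.

Thus $\bar a\varphi e^p-U$ is a nonnegative, lower semicontinuous supersolution of a linear equation. Suppose it is not identically zero. Then on some section $\{p=p_0\}$ it dominates a nonzero function $0\le\chi\in C_c^\infty(F)$. By the maximum principle it dominates the decaying solution $Y$ in $F\times(-\infty,p_0)$ that equals $\chi$ on top and zero on the side.

Expand $Y$ in the eigenfunctions of $-\Delta$ on $F$ with weight $f_0$. The first eigenvalue is $1$ and is simple, and $\chi$ has a positive first coefficient. So $e^{-p}Y$ tends uniformly to a positive multiple of $\varphi$ as $p\to-\infty$. Therefore, for some $a_1\in[\underline a,\bar a)$,
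$$e^{-p}U\le a_1\varphi+o(1)\quad\text{uniformly as }p\to-\infty .$$

For $p=\log(t/W(y,t))$, the definition of $U$ gives $W(y,t)\le e^{-p}U(y,p)$. Given $\eta>0$, this $p$ tends to $-\infty$ as $t\to0$, uniformly on $\{W\ge a_1\eta/2\}$. Hence $W(\cdot,t)\le a_1(\varphi+\eta/2)$ for some fixed $t$. By compactness, $w(\cdot,\tau_jt)\le a_1(\varphi+\eta)$ for large $j$. Now (C) gives $\bar a\le a_1$, a contradiction.

Consequently $U=\bar a\varphi e^p$. Since $u\ge v_\infty$, the maximizer in the definition of $U$ must be $t=\bar a\varphi e^p$, and $u=v_\infty$ there. Every $t>0$ occurs in this way. ■

**Proof of Theorem 1.1:** Let $z_j=\psi_j-v_\infty$ and $z^*(x)=\limsup_{j\to\infty,\,x'\to x}z_j(x')\ge0$. It remains to show that $z^*=0$. Fix $x_0$ and a small ball around it, in which all that follows takes place. Lemma 2.3 applies to every subsequence, so the infimum of $z_j$ over any fixed ball tends to zero.

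The derivative of $\mathcal D$ with respect to the Hessian is positive definite at $\mathbf D^2v_\infty$, because $(v_\infty)_{tt}>0$ and $\mathcal D(v_\infty)>0$. Hence there are $M,\delta>0$ such that adding
$$X=\delta(M\,e\otimes e-2I),\qquad|e|=1,$$
to $\mathbf D^2v_\infty$ raises $\mathcal D$ by at least $\delta$ and keeps $v_{tt}$ and $\Delta_yv$ positive. By (2.7), for large $j$ no quadratic polynomial with such a Hessian $X$ touches $z_j$ from below.

We now use Savin's argument [14]. Let $B_r=B_r(x_0)$. For large $j$ and each $\zeta\in B_{r/8}$, the minimum of $z_j+\frac\delta2|x-\zeta|^2$ over $\bar B_r$ is attained in the interior, at a point where $z_j\le\delta r^2$.

Suppose first that $z_j$ is semiconcave. Then $-\delta I\le\mathbf D^2z_j\le M\delta I$ at almost every such contact point. The map $x\mapsto\zeta=x+\nabla z_j/\delta$ is Lipschitz on the contact set, and the area formula gives
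$$|\{z_j\le\delta r^2\}\cap B_r|\ge c_0|B_r|,\qquad c_0=8^{-n}(M+1)^{-n}. \tag{2.8}$$
In general, apply this to the inf-convolutions of $z_j$. They are semiconcave, inherit the non-touching property, and converge uniformly, so (2.8) still holds.

Since $\psi$ is subharmonic, $\tau_j^2\Delta_y\psi_j+(\psi_j)_{tt}\ge0$. By (1.5), $\Delta_y\psi_j\ge0$. So $\psi_j$ is subharmonic and $\Delta z_j\ge-C$. The mean value inequality and (2.8) give
$$z^*(x_0)\le(1-c_0)\sup_{\bar B_r}z^*+Cr^2 .$$
Let $r\to0$. Upper semicontinuity gives $z^*(x_0)\le(1-c_0)z^*(x_0)$, so $z^*(x_0)=0$.

Thus $\psi_j\to v_\infty$ locally uniformly for every sequence $\tau_j\to0$. Taking $t=1$ gives (1.3) with $a=\bar a$. ■

## 3 Analysis of the Hölder Exponent on a Mean Convex Domain

Here $\Omega$ is smooth and $H\ge0$. The complement of $\bar\Omega$ has no bounded component, since $H$ would be negative at the point of such a component farthest from the origin. So $\Sigma$ is connected. Also $H>0$ somewhere. Hence the Poincaré inequality holds on $\mathcal X$, and $\mu>0$.

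We write points of a collar $0\le t\le t_0\le1$ as $y+t\nu(y)$, and extend functions on $\Sigma$ to be constant along normals. For $\frac12<\beta<1$ put
$$q=\frac{\beta(\beta-\frac12)}{(1-\beta)^2},\qquad\Lambda=\inf\Big\{\int_\Sigma\big(|\nabla\phi|^2-q|A|^2\phi^2\big):\ \phi\in\mathcal X,\ \int_\Sigma\phi^2=1\Big\}.$$
Then $0<\Lambda\le\infty$ if $\beta<\beta_*$, and $\Lambda<0$ if $\beta>\beta_*$. The following computation is the source of (1.4).

**Lemma 3.1** *Let $\phi>0$ be smooth on $\Sigma$, and put*
$$v=-t^\beta\phi^{1-\beta},\qquad N=\frac t{\beta|v|}\mathbf D^2v .$$
*At a point where $|\nabla\phi|+|\nabla^2\phi|\le L\phi$, with $L\ge1$ and $tL\le1$, we have $\operatorname{trace}N\ge(1-\beta)/t-C$ and*
$$\sigma_2(N)=\frac{H^2}2+(1-\beta)\frac Ht+\frac{(1-\beta)^2}\beta\Big(-\frac{\Delta_\Sigma\phi}\phi-q|A|^2\Big)+O(tL^2). \tag{3.1}$$

**Proof:** Differentiation gives $N=X+\frac{1-\beta}t\,\zeta\otimes\zeta$, where
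$$X=-\mathbf D^2t-\frac{1-\beta}\beta\,\frac{t\,\mathbf D^2\phi}\phi,\qquad\zeta=\nu-\frac{t\nabla\phi}\phi .$$
We have $-\mathbf D^2t=A(I-tA)^{-1}$, which annihilates $\nu$, and $\mathbf D^2\phi(\nu,\nu)=0$. Therefore
$$X=A+O(tL),\qquad X(\zeta,\zeta)=O(t^2L^2),\qquad|\zeta|^2=1+O(t^2L^2),\qquad|\zeta|\ge1,$$
$$\operatorname{trace}X=H+t|A|^2-\frac{1-\beta}\beta\,\frac{t\,\Delta_\Sigma\phi}\phi+O(t^2L).$$
Apply (1.6), with $\sigma_2(A)=\frac12(H^2-|A|^2)$. The total coefficient of $|A|^2$ is $\frac12-\beta=-q(1-\beta)^2/\beta$. ■

**Proof of Theorem 1.2(1):** Let $\frac12<\beta<\beta_*$. By Rellich's theorem, the first eigenvalue $\Lambda_M$ of $-\Delta_\Sigma+MH-q|A|^2$ increases to $\Lambda$ as $M\to\infty$. Fix $M$ with $\Lambda_M>0$, and let $\phi$ be the positive eigenfunction. The bracket in (3.1) equals $\Lambda_M-MH$, and for small $t$ the term $H/t$ absorbs $MH$. Thus, in a collar $0<t\le t_1$,
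$$\mathbf D^2v\in\Gamma,\qquad\sigma_2(\mathbf D^2v)\ge ct^{2\beta-2}. \tag{3.2}$$

Take a quadratic subsolution $P$ that is negative on $\bar\Omega$. For large $C$, the function $\max(Cv,P)$, continued by $P$ beyond the collar, is a subsolution vanishing on $\Sigma$. Hence $\psi$ exists and $|\psi|\le C\operatorname{dist}(\cdot,\Sigma)^\beta$.

For a small vector $e$, and fixed large $C$ and $R$, the function
$$\psi(x+e)+C|e|(|x|^2-R^2)-C|e|^\beta$$
is a subsolution on $\Omega\cap(\Omega-e)$, because $f$ is positive and Lipschitz. It lies below $\psi$ on the boundary of that set. Comparison gives $\psi(x+e)-\psi(x)\le C'|e|^\beta$. ■

For the converse, $Z$ may be very irregular, so the extremal function must be smoothed. We use the heat kernel $P_s(y,z)$ of $\Sigma$. With $d=\operatorname{dist}_\Sigma(y,z)$ and $0<s\le1$, the Gaussian bound and the derivative estimate in [20] state that
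$$P_s\le Cs^{-(n-1)/2}e^{-d^2/(Cs)},\qquad|\nabla^i_yP_s|\le C\Big(\frac ds+\frac1{\sqrt s}\Big)^iP_s\quad(i=1,2). \tag{3.3}$$

**Proof of Theorem 1.2(2):** Let $\beta_*<\beta<1$, so that $\Lambda<0$. Let $\phi_0\ge0$ attain $\Lambda$, and put $\mathcal V=q|A|^2+\Lambda$. For smooth $\chi\ge0$, test the Euler-Lagrange equation with $\chi\min(j\phi_0,1)\in\mathcal X$ and let $j\to\infty$. This gives
$$-\Delta_\Sigma\phi_0\le\mathcal V\phi_0\quad\text{on all of }\Sigma .$$
The functions $\phi_s=P_s\phi_0$ are smooth and positive, and $-\Delta_\Sigma\phi_s\le P_s(\mathcal V\phi_0)$. In particular $\partial_s\phi_s\ge-C\phi_s$, so $\phi_s\le e^C\phi_1\le C'$ for $0\le s\le1$.

Let $Z_\infty$ be the closed set where $H$ vanishes to infinite order. The gradient of a smooth function vanishes almost everywhere on its zero set, so $Z\setminus Z_\infty$ has measure zero. Thus $\phi_0$ is supported in $Z_\infty$. By Taylor's theorem,
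$$H\le C_i\operatorname{dist}(\cdot,Z_\infty)^i\quad\text{for every }i. \tag{3.4}$$

Fix $\epsilon>0$. For small $\delta$ put $s=\delta^{\epsilon/10}$, and let $m$ be the largest number in $[0,1]$ such that
$$-\psi\ge m\,(t^\beta\phi_s^{1-\beta}-\delta)\quad\text{for }0\le t\le t_0. \tag{3.5}$$

*Claim: $m\ge\delta^\epsilon$ for small $\delta$.* Suppose not. Then equality holds in (3.5) at some point $(y,t)$, necessarily with $t>0$. Comparison with a paraboloid on the inscribed ball of radius $t$ gives $-\psi\ge ct^2$. Hence $ct^2\le Cm$ and $t^\beta\phi_s^{1-\beta}>\delta$ at this point, and so
$$c\delta^2\le t\le C\delta^{\epsilon/2}<t_0,\qquad\phi_s(y)\ge\delta^{1/(1-\beta)}. \tag{3.6}$$

By (3.3), the mass of $P_s(y,\cdot)$ outside distance $s^{1/3}$ from $y$ is smaller than every power of $\delta$. Combined with (3.6), this gives $\operatorname{dist}(y,Z_\infty)\le s^{1/3}$, so that $H(y)/t\to0$ by (3.4). It also gives
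$$-\Delta_\Sigma\phi_s(y)\le(\mathcal V(y)+o(1))\,\phi_s(y).$$

By (3.3), Lemma 3.1 applies to $\phi_s$ with $L=Cs^{-2}$, and $tL^2\le C\delta^{\epsilon/10}$. Therefore
$$\sigma_2(N)\le\frac{(1-\beta)^2}\beta\,\Lambda+o(1)<0 .$$
But $m(v+\delta)$ touches $\psi$ from above at an interior point, which forces $N\in\Gamma$. This contradiction proves the claim.

Now take $\delta=t$ in (3.5) and integrate over $\Sigma$. Since $\int\phi_s^{1-\beta}\ge c\int\phi_s=c\int\phi_0>0$, we obtain $\int_\Sigma|\psi(y+t\nu)|\,dy\ge ct^{\beta+\epsilon}$. As $\beta>\beta_*$ and $\epsilon>0$ are arbitrary, this is the asserted bound, and it excludes every Hölder exponent above $\beta_*$. For a function in $W^{2,1}(\Omega)$ with zero trace, the same integral is $O(t)$. ■

Part (3) of the theorem is proved in Section 5.

**Comment:** Forstnerič [21] showed, for $n\ge3$, that these domains always have a smooth defining function satisfying the linear inequalities (1.5). Those are the inequality constraints of the eigenvalue problem in [1]. The loss of regularity in Theorem 1.2 therefore comes from the quadratic condition on $\sigma_2$.

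## 4 Attainment of the Boundary Values

This section proves Theorem 1.3. Let $\psi_0$ be the solution with zero boundary values. For sufficiency we construct 2-convex functions that are at most $g$ on $\partial\Omega$ and at least $g-\epsilon$ at a given boundary point $x_0$. Each will be locally a maximum of smooth 2-convex functions, so adding $\psi_0$ gives the subsolution required in Section 1.4.

**Proof of (1):** By (1.5), a solution is subharmonic on hyperplanes parallel to a facet. Letting these approach the facet proves necessity.

For sufficiency, suppose first that $x_0$ lies in two closed facets. Let $t_1,t_2$ be the distances to their hyperplanes and $D=\operatorname{diam}\Omega$. Use
$$g(x_0)-\epsilon-K|x-x_0|^2+M\sum_{i=1,2}(t_i^2-Dt_i).$$
For large $K$ this is at most $g$ on $\partial\Omega$. For large $M$ it is 2-convex, since a positive semidefinite matrix of rank two lies in $\Gamma$.

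Now let $x_0$ lie in an open facet $F$. By dilating, mollifying and adding a small quadratic, we find a smooth $G(y)$ with $\Delta G>0$ and $g-\epsilon<G<g$ on $\bar F$. By (1.6), for large $M$ the function $G+Mt^2$ is 2-convex in a thin layer $\bar\Omega\cap\{t\le\delta\}$. We may assume that it is below $g$ on the part of $\partial\Omega$ in this layer. For large $M'$, the function
$$\max(G+Mt^2-M't,\ \min g)$$
equals $\min g$ near $t=\delta$. Continue it by this constant. ■

**Proof of (2):** Note that $\Delta_\Sigma|x|^2=2(n-1)$ on $Z$. If the stated condition holds, we may therefore choose a smooth $G$ with $g-\epsilon<G<g$ on $\Sigma$ and $\Delta_\Sigma G>0$ on $Z$. Take $M$ with $\Delta_\Sigma G+MH>0$ on $\Sigma$. By (1.6), for large $M'$ the function $G-Mt+M't^2$ is 2-convex in a thin collar. With $v$ from (3.2) and $C$ large, use
$$\max(G-Mt+M't^2+Cv,\ \min g),$$
continued by $\min g$.

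Conversely, let $\psi$ be a solution. In collar coordinates $(z,t)$, inequality (1.5) with $e=\nu$ reads
$$T\psi:=\Delta_t\psi-H_t\,\partial_t\psi\ge0 .$$
Here $\Delta_t$ is the Laplacian of the parallel hypersurface, and $H_t=H+O(t)$ is its mean curvature. Choose $0\le\chi\in C_c^\infty(1,2)$ with integral one, and set
$$k(z,t)=P_s(y,z)\,s^{-1}\chi(t/s),\qquad G_s(y)=\iint\psi\,k\,dz\,dt .$$
Then $G_s$ is smooth, and $G_s\to g$ uniformly as $s\to0$.

Let $T^*$ be the adjoint of $T$ for the measure $dz\,dt$. Since $T$ annihilates constants and $\Delta_yP_s=\Delta_zP_s$,
$$\Delta_\Sigma G_s(y)=\iint(\psi-g(y))\,\Delta_zk\ \ge\ -\iint|\psi-g(y)|\;|T^*k-\Delta_zk| .$$
On the support of $k$, where $s\le t\le2s$, we have
$$|T^*k-\Delta_zk|\le C\big[s|\nabla_z^2k|+s|\nabla_zk|+k+(H(z)+s)|\partial_tk|\big].$$
If $y\in Z$, then $H$ has a minimum at $y$, so $H(z)\le Cd^2$. By (3.3) the last expression is at most
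$$Cs^{-1}(1+d^2/s)\,s^{-(n-1)/2}e^{-d^2/(Cs)} .$$
Restricted to $s\le t\le2s$, this kernel has bounded mass and concentrates at $(y,0)$. Uniform continuity of $\psi$ now gives $\Delta_\Sigma G_s\ge-o(1)$ uniformly on $Z$. Adding $o(1)|x|^2$ to $G_s$ produces the required approximation. ■

**Proof of (3):** Suppose $\mathcal X=\{0\}$. Then the first eigenvalue of $-\Delta_\Sigma+MH$ tends to infinity with $M$. So the solution $z_M\ge0$ of $(-\Delta_\Sigma+MH)z_M=1$ tends to zero in $L^2$. Since $\Delta_\Sigma z_M\ge-1$, we have $z_M\le P_sz_M+s$ for every $s$, and the convergence is uniform.

For smooth $G$ and $K=\max|\Delta_\Sigma G|$, the functions $G-Kz_M$ tend uniformly to $G$ and have nonnegative Laplacian on $Z$. By (2), every continuous $g$ is attained.

Conversely, apply (2) to $g=-|x|^2$. For each $\epsilon>0$ we obtain a smooth $z$ with $|z|\le\epsilon$ and $\Delta_\Sigma z\ge2$ on $Z$. Put $\rho=2\epsilon-z>0$. For $\phi\in\mathcal X$, integration by parts gives
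$$\int|\nabla\phi|^2\ge\int\frac{-\Delta_\Sigma\rho}\rho\,\phi^2\ge\frac2{3\epsilon}\int\phi^2 .$$
Since $\epsilon$ is arbitrary, $\phi=0$. ■

## 5 Examples and Computational Consequences

**Catenoidal necks: proof of Theorem 1.2(3).** The region $\{x_1^2+x_2^2<\cosh^2x_3\}\subset\mathbb R^n$ has minimal boundary. For $n=3$ and $\phi=\phi(x_3)$, the quotient defining $\mu$ is
$$\int(\phi')^2\,dx_3\Big/\int\frac{2\phi^2}{\cosh^2x_3}\,dx_3 .$$
It tends to zero for $\phi=(1-|x_3|/R)_+$ as $R\to\infty$. For $n>3$, multiply $\phi$ by a slowly varying cutoff in the other variables.

To obtain a bounded domain, intersect the region with a large ball that contains the support of $\phi$ and meets the boundary transversally. It remains to round the edge while keeping $H\ge0$. If $\rho_1,\rho_2$ are defining functions of the two regions, use
$$\rho=\tfrac12(\rho_1+\rho_2)+\tfrac\epsilon2\,\chi\big((\rho_1-\rho_2)/\epsilon\big).$$
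Here $\chi$ is smooth, even and convex, $\chi(r)=|r|$ for $|r|\ge1$, and $\chi''$ decreases on $[0,1]$. Then $0\le\chi-|r|\le1-|\chi'|\le\chi''$.

On the part of $\{\rho=0\}$ where $\rho_1\ge\rho_2$, it follows that $\rho_1=O(\chi'')$, $\nabla\rho=\nabla\rho_1+O(\chi'')$ and
$$\mathbf D^2\rho=\mathbf D^2\rho_1+O(\chi'')+\frac{\chi''}{2\epsilon}\,\nabla(\rho_1-\rho_2)\otimes\nabla(\rho_1-\rho_2).$$
The other part is symmetric. By transversality, the mean curvature is at least $(c/\epsilon-C)\chi''$, which is nonnegative for small $\epsilon$. So $\mu$ can be arbitrarily small, and $\beta_*$ arbitrarily close to $\frac12$. ■

**A check in the plane.** On the triangle $\{y>0,\ t>0,\ y+t<1\}$ with $f=1$, the known solution is
$$\psi=-\pi^{-2}\big[\mathcal L(\pi y)+\mathcal L(\pi t)+\mathcal L(\pi(1-y-t))\big],\qquad\mathcal L(r)=-\int_0^r\log(2\sin\vartheta)\,d\vartheta .$$
Its expansion at $t=0$ is $\frac t\pi\log\frac{\pi t}{e\sin\pi y}+o(t)$. This agrees with (1.3), with $\lambda=\pi^2$, $\varphi=\sin\pi y$ and $a=e/\pi$.

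**Approximation on a polytope.** In the setting of Theorem 1.1,
$$\psi(y,2t)-2\psi(y,t)=\frac{2\log2}{\sqrt\lambda}\,t+o(t).$$
The least-squares method of [1] works in $\mathcal H^2(\Omega)\cap\mathcal H^1_0(\Omega)$. For $v$ in this space, the same second difference is at most $Ct^{3/2}\big(\int_0^{2t}v_{tt}^2\big)^{1/2}$ in absolute value. Take $t$ to be a large fixed multiple of $\epsilon$ and integrate over a compact part of $F$. For small $\epsilon$ this gives
$$\|v-\psi\|_\infty\le\epsilon\quad\Longrightarrow\quad\|\mathbf D^2v\|_{L^2}\ge c\,\epsilon^{-1/2}.$$

Similarly, for fixed $y\in F$ and $0\le r\le1$, the function $\psi(y,hr)/h$ equals $\lambda^{-1/2}r\log r$ plus a linear function of $r$, up to $o(1)$ as $h\to0$. Since $r\log r$ is not a polynomial, piecewise polynomials of any fixed degree on a uniform Cartesian grid of width $h$ have maximum-norm error at least $ch$ on the cube.

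On the example of [1], then, the viscosity solution does attain its boundary values. It has infinite normal slope at every interior point of every face, and this limits such discretizations to first order in the maximum norm.
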